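# A SHORT PROOF OF A CORRECTED STRONG CONVERGENCE THEOREM FOR AN INERTIAL SELF-ADAPTIVE ALGORITHM FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alakoya, Owolabi and Mewomo stated a strong convergence theorem for an inertial self-adaptive algorithm that seeks a common solution of a monotone split equilibrium problem and of the fixed point problems of infinitely many strict pseudo-contractions in Hilbert spaces. As printed, the statement omits two restrictions that its proof uses, and it is false without them. We give a short, self-contained proof under weaker forms of both restrictions: the viscosity and relaxation parameters satisfy $\alpha_n/\beta_n\to0$, and the weights of the $W$-mappings lie in $(0,1)$. The algorithm and the conclusion are unchanged, and upper semicontinuity of the second bifunction is no longer required. The proof needs no preliminary boundedness step, no lemma on real sequences and no limit $W$-mapping.

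**Keywords.** Fixed point; Inertial algorithm; Split equilibrium problem; Strict pseudo-contraction; Strong convergence.

## 1. INTRODUCTION

All Hilbert spaces in this paper are real. Given a nonempty closed convex subset $C$ of a Hilbert space and a bifunction $F:C\times C\to\mathbb R$, the Equilibrium Problem (EP) of Blum and Oettli [1] asks for a point of
$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
For $S:C\to C$, the fixed point problem asks for a point of $\operatorname{Fix}(S)=\{x\in C:Sx=x\}$.

In 1994, Censor and Elfving [2] considered the Split Feasibility Problem, in which sets $C\subset H_1$ and $Q\subset H_2$ are coupled by a bounded linear operator $A:H_1\to H_2$. Its analogue for bifunctions $F_1$ on $C$ and $F_2$ on $Q$ is the Split Equilibrium Problem (SEP), treated in 2013 by Kazmi and Rizvi [3]. The solution set of the SEP is
$$SEP(F_1,F_2)=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

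In 2021, Alakoya, Owolabi and Mewomo [4] proposed the following scheme for finding a solution of the SEP that is fixed by infinitely many strict pseudo-contractions:
$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
z_n&=T^{F_1}_{r_n}\big(w_n+\gamma_nA^*(T^{F_2}_{s_n}-I)Aw_n\big),\\
x_{n+1}&=\alpha_n\gamma f(x_n)+(I-\alpha_nD)\big[(1-\beta_n)z_n+\beta_nW_nz_n\big].
\end{aligned}$$
The notation is explained in Sections 2 and 3. The scheme combines a step size of the type in [5], the $W$-mappings of [6, 7] with weights $\zeta_i$, and the viscosity step of [8, 9]. Its strong convergence is asserted in [4, Theorem 3.1].

That statement needs a correction. It allows any $\{\beta_n\}\subset(0,1)$, and [4, Definition 2.2] allows any $\{\zeta_i\}\subset[0,1]$. The proof, however, uses $\liminf\beta_n(1-\beta_n)>0$ to reach [4, (3.14)], and it uses $0<\zeta_i\le b<1$ through [4, Lemmas 2.1 and 2.2]. Section 5 shows that the statement is false if either sequence is left unrestricted.

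The proof in [4] is also long. It establishes boundedness and two recursive estimates, and identifies weak limits through the limit mapping $W$ and Opial's condition. It then appeals to a lemma of Saejung and Yotkaew [10]. That lemma descends from Maingé's idea [11] of examining the indices at which the error fails to decrease; related lemmas appear in [12] and [13, Lemma 3.1]. Aoyama and Kohsaka [14] proved an abstract viscosity theorem for sequences of quasi-nonexpansive mappings.

The closest recent work is that of Sulaver [15], on a different, non-inertial scheme. It avoids the limit mapping $W$ by means of a descent inequality, which we also use. Its convergence proof still consists of a boundedness step, a subsequence criterion and two cases, according to whether the error is eventually monotone.

Can these stages be replaced by one argument? We show that they can. Under the hypotheses of [4], with $\alpha_n/\beta_n\to0$ and $0<\zeta_i<1$, we prove that there is $\mu>0$ such that, for every $\varepsilon>0$,
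$$\|x_{n+1}-\hat x\|\le\max\{\varepsilon,\ (1-\mu\alpha_n)\|x_n-\hat x\|\}\quad\text{for all large }n, \tag{1.1}$$
where $\hat x$ is the limit named in [4]. Convergence follows by iterating (1.1).

This is a variant of Maingé's idea. We examine the steps that fail to *contract by the factor* $1-\mu\alpha_n$, and we estimate the error itself instead of its square. A single inequality then shows that the iterates at these steps are bounded, that they are asymptotically feasible, and that they approach $\hat x$. One application of Minty's classical argument [16] handles $F_1$, $F_2$ and all the fixed point constraints.

Our two restrictions are weaker than those used in the proof in [4], so Theorem 3.1 below covers every case to which that proof applies.

## 2. PRELIMINARIES

In this section, $C$ is a nonempty closed convex subset of a Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection $P_C$ is nonexpansive, and $z=P_Cu$ exactly when $z\in C$ and $\langle u-z,z-y\rangle\ge0$ for all $y\in C$. Expanding squares gives
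$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2, \tag{2.1}$$
$$\langle u-z,z-p\rangle\ge0\ \Longrightarrow\ \|u-z\|^2\le\|u-p\|^2-\|z-p\|^2. \tag{2.2}$$

**Definition 2.1.** A mapping $S:C\to C$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$

For $t\in[k,1)$, the mapping $S'=tI+(1-t)S$ has the same fixed points as $S$. It is nonexpansive, as observed in [17], because (2.1) gives
$$\|S'x-S'y\|^2\le\|x-y\|^2-(1-t)(t-k)\|(I-S)x-(I-S)y\|^2.$$

**Definition 2.2** ([6, 7]). For $i\ge1$, let $S_i:C\to C$ be a $k_i$-strict pseudo-contraction, let $t_i\in[k_i,1)$ and $\zeta_i\in(0,1)$, and put $S_i'=t_iI+(1-t_i)S_i$. Define self-mappings of $C$ by
$$U_{n,n+1}=I,\qquad U_{n,k}=\zeta_kS_k'U_{n,k+1}+(1-\zeta_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
We also write $R_{n,k}=S'_kU_{n,k+1}-I$, so that $U_{n,k}=I+\zeta_kR_{n,k}$, and $c_k=\zeta_1\cdots\zeta_k(1-\zeta_k)>0$.

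The next lemma is contained in [15, Theorem 3.1] and its proof. We include the argument.

**Lemma 2.1.** *Let $z\in C$ and $p\in\bigcap_i\operatorname{Fix}(S_i)$. Then*
$$\sum_{k=1}^nc_k\|R_{n,k}z\|^2\le\|z-p\|^2-\|W_nz-p\|^2, \tag{2.3}$$
$$\|S'_kz-z\|\le\|R_{n,k}z\|+\|R_{n,k+1}z\|\qquad(1\le k<n). \tag{2.4}$$

*Proof.* Put $m_k=\|z-p\|^2-\|U_{n,k}z-p\|^2$, so that $m_{n+1}=0$. Since $\|S_k'U_{n,k+1}z-p\|\le\|U_{n,k+1}z-p\|$, identity (2.1) gives
$$m_k-\zeta_km_{k+1}\ge\zeta_k(1-\zeta_k)\|R_{n,k}z\|^2.$$
Multiplying by $\zeta_1\cdots\zeta_{k-1}$ and summing over $k$ yields (2.3). Inequality (2.4) holds because $\|S_k'z-S_k'U_{n,k+1}z\|\le\|z-U_{n,k+1}z\|\le\|R_{n,k+1}z\|$. $\square$

The following estimate is also standard; compare [18].

**Lemma 2.2.** *Let $G:H\to H$ be $L$-Lipschitz with $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, and let $0<\kappa<\eta$. Then $I-tG$ is $(1-\kappa t)$-Lipschitz for all small $t>0$.*

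*Proof.* We have $\|(I-tG)x-(I-tG)y\|^2\le(1-2\eta t+L^2t^2)\|x-y\|^2$. The factor is at most $(1-\kappa t)^2$ once $L^2t\le2(\eta-\kappa)$. $\square$

**Assumption 2.1.** The bifunction $F:C\times C\to\mathbb R$ has the following properties for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under Assumption 2.1, for each $r>0$ and $u\in H$ there is exactly one $z\in C$ such that
$$F(z,y)\ge\tfrac1r\langle y-z,u-z\rangle,\quad\forall y\in C; \tag{2.5}$$
see [1, 19]. This point is denoted by $T_r^Fu$. The cited result serves only to define the algorithm. Our proof uses no property of $T_r^F$ other than (2.5).

**Lemma 2.3.** *Let $F$ satisfy Assumption 2.1.*

1. *$EP(F)=\{x\in C:F(y,x)\le0\ \ \forall y\in C\}$. In particular, $EP(F)$ is closed and convex.*
2. *If $z_n\in C$, $z_n\rightharpoonup x$ and $\liminf F(z_n,y)\ge0$ for every $y\in C$, then $x\in EP(F)$.*
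3. *If $p\in EP(F)$ and $z=T^F_ru$, then $\langle u-z,z-p\rangle\ge0$.*

*Proof.* (1) The inclusion $\subset$ follows from (A2). For the converse, we use Minty's argument. Let $x$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)x$ for $t\in(0,1)$. Then
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,x)\le tF(y_t,y),$$
so $F(x,y)\ge0$ by (A3). Closedness and convexity follow from (A4).

(2) The set $C$ is weakly closed, and $F(y,\cdot)$ is weakly lower semicontinuous by (A4). Hence $x\in C$ and $F(y,x)\le\liminf F(y,z_n)\le-\limsup F(z_n,y)\le0$. Now apply (1).

(3) Take $y=p$ in (2.5), and note that $F(z,p)\le0$ by (1). $\square$

**Remark 2.1.** Lemma 2.3 also applies to fixed points. For a nonexpansive $S:C\to C$, put $F_S(x,y)=\langle x-Sx,y-x\rangle$. Properties (A1), (A3) and (A4) are clear, and
$$F_S(x,y)+F_S(y,x)=\langle Sx-Sy,x-y\rangle-\|x-y\|^2\le0.$$
Testing with $y=Sx$ shows that $EP(F_S)=\operatorname{Fix}(S)$.

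## 3. MAIN RESULTS

The following standing assumptions hold in this section.

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear.
- $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy Assumption 2.1.
- $S_i$, $t_i$, $\zeta_i$ and $W_n$ are as in Definition 2.2.
- $D:H_1\to H_1$ is bounded and linear, with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$.
- $f:H_1\to H_1$ is a contraction with coefficient $\rho\in(0,1)$, and $0<\gamma<\bar\gamma/\rho$.
- $\Omega=SEP(F_1,F_2)\cap\bigcap_{i=1}^\infty\operatorname{Fix}(S_i)$ is nonempty.

The control parameters satisfy:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\in(0,1]$;
- (C2) $\theta>0$, $\delta_n>0$, $\delta_n/\alpha_n\to0$, and $0<a\le\tau_n\le1$;
- (C3) $r_n,s_n>0$, $\liminf r_n>0$ and $\liminf s_n>0$;
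- (C4) $\alpha_n/\beta_n\to0$.

Conditions (C1)–(C3) are those of [4], except that $\beta_n$ and $\tau_n$ may reach $1$. Here is the algorithm of [4], with names given to its intermediate points.

**Algorithm 3.1.**

**Step 0.** Pick $x_0,x_1\in H_1$. For $n=1,2,\dots$, perform Steps 1–4.

**Step 1.** Select $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

**Step 2.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** Put
$$h_n=Aw_n-T^{F_2}_{s_n}Aw_n,\qquad u_n=w_n-\gamma_nA^*h_n,\qquad z_n=T^{F_1}_{r_n}u_n.$$
Here $\gamma_n=\tau_n\|h_n\|^2/\|A^*h_n\|^2$ if $h_n\ne0$, and $\gamma_n\ge0$ is arbitrary otherwise.

**Step 4.** Put
$$y_n=(1-\beta_n)z_n+\beta_nW_nz_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n.$$

**Remark 3.1.** The set $\Omega$ is closed and convex by Lemma 2.3(1) and Remark 2.1. The mapping $G=D-\gamma f$ satisfies the hypotheses of Lemma 2.2 with $\eta=\bar\gamma-\gamma\rho$, so $P_\Omega(I-tG)$ is a contraction for small $t>0$. For every $t>0$, the fixed points of $P_\Omega(I-tG)$ are exactly the points $\hat x\in\Omega$ such that
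$$\langle(D-\gamma f)\hat x,\hat x-x\rangle\le0,\quad\forall x\in\Omega. \tag{3.1}$$
Thus (3.1) has a unique solution $\hat x$. The choice $t=1$ shows that $\hat x=P_\Omega(I-D+\gamma f)(\hat x)$.

**Lemma 3.1.** *The step size $\gamma_n$ is well defined, and $a\|h_n\|\le\|A\|\,\|w_n-u_n\|$. Moreover, for every $p\in\Omega$,*
$$\|w_n-u_n\|^2+\|u_n-z_n\|^2+\beta_n\sum_{k=1}^nc_k\|R_{n,k}z_n\|^2\le\|w_n-p\|^2-\|y_n-p\|^2. \tag{3.2}$$

*Proof.* Let $p\in\Omega$. Lemma 2.3(3) for $F_2$ gives $\langle h_n,Aw_n-h_n-Ap\rangle\ge0$, that is,
$$\|h_n\|^2\le\langle A^*h_n,w_n-p\rangle.$$
If $h_n\neq0$, it follows that $A^*h_n\ne0$, so $\gamma_n$ is well defined. In that case $\|w_n-u_n\|=\tau_n\|h_n\|^2/\|A^*h_n\|\ge a\|h_n\|/\|A\|$, and
$$\|w_n-u_n\|^2=\tau_n\gamma_n\|h_n\|^2\le\gamma_n\|h_n\|^2\le\langle w_n-u_n,w_n-p\rangle.$$
If $h_n=0$, then $u_n=w_n$. In both cases, $a\|h_n\|\le\|A\|\,\|w_n-u_n\|$ and $\langle w_n-u_n,u_n-p\rangle\ge0$.

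Lemma 2.3(3) for $F_1$ gives $\langle u_n-z_n,z_n-p\rangle\ge0$. Using (2.2) twice, and then (2.1) with (2.3), we obtain
$$\begin{aligned}
\|w_n-u_n\|^2&\le\|w_n-p\|^2-\|u_n-p\|^2,\\
\|u_n-z_n\|^2&\le\|u_n-p\|^2-\|z_n-p\|^2,\\
\beta_n\textstyle\sum_{k=1}^nc_k\|R_{n,k}z_n\|^2&\le\|z_n-p\|^2-\|y_n-p\|^2.
\end{aligned}$$
The sum of these inequalities is (3.2). $\square$

From now on, put
$$e_n=\|x_n-\hat x\|,\qquad d_n=\|w_n-\hat x\|-\|y_n-\hat x\|.$$
By (3.2), $d_n\ge0$.

**Lemma 3.2.** *Suppose that $x_n\rightharpoonup x^*$ and $d_n=O(\alpha_n)$ along an infinite set $J$ of indices. Then $x^*\in\Omega$, and $x_{n+1}\rightharpoonup x^*$ as $n\to\infty$ in $J$.*

*Proof.* All limits are taken along $J$. Since $\|w_n-x_n\|\le\delta_n\to0$, we have $w_n\rightharpoonup x^*$. For $p=\hat x$, the right-hand side of (3.2) is at most $2\|w_n-\hat x\|d_n=O(\alpha_n)$. Lemma 3.1 and (C4) therefore give
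$$w_n-u_n\to0,\qquad u_n-z_n\to0,\qquad h_n\to0,\qquad R_{n,k}z_n\to0\ \text{ for each fixed }k.$$
Hence $z_n\rightharpoonup x^*$ and $q_n:=T^{F_2}_{s_n}Aw_n=Aw_n-h_n\rightharpoonup Ax^*$. By (2.5), (C3) and (2.4), for all $y\in C$, $y'\in Q$ and $k\ge1$,
$$\begin{aligned}
F_1(z_n,y)&\ge r_n^{-1}\langle y-z_n,u_n-z_n\rangle\to0,\\
F_2(q_n,y')&\ge s_n^{-1}\langle y'-q_n,h_n\rangle\to0,\\
F_{S_k'}(z_n,y)&=\langle z_n-S_k'z_n,y-z_n\rangle\to0.
\end{aligned}$$
Lemma 2.3(2) and Remark 2.1 yield $x^*\in\Omega$.

Finally, $y_n-z_n=\beta_n\zeta_1R_{n,1}z_n\to0$ and $x_{n+1}-y_n=\alpha_n(\gamma f(x_n)-Dy_n)\to0$. So $x_{n+1}\rightharpoonup x^*$. $\square$

**Theorem 3.1.** *Under the standing assumptions and conditions (C1)–(C4), every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $\hat x=P_\Omega(I-D+\gamma f)(\hat x)$, the unique solution in $\Omega$ of the variational inequality (3.1).*

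*Proof.* Put $g=(D-\gamma f)\hat x$, $\mu=(\bar\gamma-\gamma\rho)/3$ and $\kappa=\gamma\rho+2\mu<\bar\gamma$. We consider only indices so large that $\kappa\alpha_n\le\frac12$ and, by Lemma 2.2, $\|I-\alpha_nD\|\le1-\kappa\alpha_n$.

Fix $\varepsilon>0$. We claim that the set
$$J=\{n:\ e_{n+1}>\varepsilon\ \text{ and }\ e_{n+1}>(1-\mu\alpha_n)e_n\}$$
is finite. Suppose that it is infinite. For $n\in J$, put $b_n=\langle g,\hat x-x_{n+1}\rangle/e_{n+1}$, so that $|b_n|\le\|g\|$. Take the inner product of
$$x_{n+1}-\hat x=(I-\alpha_nD)(y_n-\hat x)+\alpha_n\gamma\big(f(x_n)-f(\hat x)\big)-\alpha_ng$$
with the unit vector $(x_{n+1}-\hat x)/e_{n+1}$. Since $\|y_n-\hat x\|\le e_n+\delta_n-d_n$, we get
$$\begin{aligned}
e_{n+1}&\le(1-\kappa\alpha_n)(e_n+\delta_n-d_n)+\gamma\rho\,\alpha_ne_n+\alpha_nb_n\\
&\le(1-2\mu\alpha_n)e_n-\tfrac12d_n+\delta_n+\alpha_nb_n.
\end{aligned} \tag{3.3}$$
Comparing this with $e_{n+1}>(1-\mu\alpha_n)e_n$ gives
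$$\mu e_n+\frac{d_n}{2\alpha_n}<\frac{\delta_n}{\alpha_n}+b_n,\qquad n\in J. \tag{3.4}$$

The right-hand side of (3.4) is bounded, and both terms on the left are nonnegative. So, along $J$, the sequence $\{x_n\}$ is bounded and $d_n=O(\alpha_n)$. Choose an infinite set $J'\subset J$ along which $x_n\rightharpoonup x^*$. By Lemma 3.2 and (3.1),
$$\langle g,\hat x-x_{n+1}\rangle\to\langle g,\hat x-x^*\rangle\le0\quad\text{along }J'.$$
Since $e_{n+1}>\varepsilon$, it follows that $\limsup_{n\in J'}b_n\le0$. Now (3.4) gives $e_n\to0$ along $J'$, and then (3.3) gives $e_{n+1}\to0$ along $J'$. This contradicts $e_{n+1}>\varepsilon$ and proves the claim.

Thus (1.1) holds for all $n$ from some index $N$ onward. By induction,
$$e_{n+1}\le\max\Big\{\varepsilon,\ e_N\prod_{j=N}^n(1-\mu\alpha_j)\Big\},\qquad n\ge N.$$
The product tends to $0$ because $\sum\alpha_j=\infty$. Hence $\limsup e_n\le\varepsilon$ for every $\varepsilon>0$, and so $x_n\to\hat x$. $\square$

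Since $\liminf\beta_n>0$ implies (C4), we recover the theorem of [4] under the hypotheses that its proof uses.

**Corollary 3.1.** *Assume the hypotheses of [4, Theorem 3.1], together with $\liminf\beta_n(1-\beta_n)>0$ and $0<\zeta_i\le b<1$ for all $i$. Then the conclusion of that theorem holds. It remains valid without upper semicontinuity of $F_2$ in the first argument.*

## 4. APPLICATIONS

We specialize Theorem 3.1 to split variational inequalities. For $B:C\to H_1$, write $VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}$, and define $VI(Q,\cdot)$ in the same way. A mapping is *hemicontinuous* if its restriction to each segment is continuous into the weak topology.

**Theorem 4.1.** *Let $B_1:C\to H_1$ and $B_2:Q\to H_2$ be monotone and hemicontinuous, and put $F_j(x,y)=\langle B_jx,y-x\rangle$ for $j=1,2$. Suppose that*
$$\Omega=\{x\in VI(C,B_1):Ax\in VI(Q,B_2)\}\cap\bigcap_{i=1}^\infty\operatorname{Fix}(S_i)\neq\emptyset,$$
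*and that the other standing assumptions of Section 3 and (C1)–(C4) hold. Then Algorithm 3.1 converges strongly to the solution in $\Omega$ of (3.1).*

*Proof.* Properties (A1) and (A4) are immediate, monotonicity gives (A2), and hemicontinuity gives (A3). Apply Theorem 3.1. $\square$

## 5. EXAMPLES

The following examples show that the statement in [4] cannot be proved as printed. Similar scalar constructions appear in [15, Proposition 4.7]. In both examples, we take
$$H_1=H_2=C=Q=\mathbb R,\quad A=D=I,\quad F_1=F_2=0,\quad f\equiv1,\quad\gamma=\bar\gamma=1,\quad\rho=\tfrac12,$$
with $k_i=t_i=0$, $\theta_n=0$ and $x_0=x_1=1$. Both resolvents are then the identity, so $z_n=x_n$ for any choice of $\delta_n$, $\tau_n$, $r_n$ and $s_n$.

**Example 5.1** (The parameters $\beta_n$). Let $S_i=0$ and $\zeta_i=\frac12$ for all $i$. Then $\Omega=\{0\}$, $W_n=\frac12I$, and
$$x_{n+1}=\alpha_n+(1-\alpha_n)\big(1-\tfrac12\beta_n\big)x_n.$$
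Suppose that $\beta_n\le L\alpha_n$ for all $n$, and put $c=2/(L+2)$. If $x_n\ge c$, then
$$x_{n+1}\ge\alpha_n+\big(1-\alpha_n-\tfrac12L\alpha_n\big)c=c.$$
Hence $x_n\ge c>0$ for all $n$. In particular, $\alpha_n=\beta_n=1/(n+1)$ satisfies the printed conditions of [4], and yet $x_n\ge\frac23$ for all $n$.

**Example 5.2** (The weights $\zeta_i$). Let $S_1=S_2=-I$ and $S_i=I$ for $i\ge3$, so that $\Omega=\{0\}$. If $\zeta_1=0$, or if $\zeta_1=\zeta_2=1$, then $W_n=I$ for $n\ge2$. Thus $1-x_{n+1}=(1-\alpha_n)(1-x_n)$ for $n\ge2$, and $x_n\to1\notin\Omega$.

**Remark 5.1.** Suppose that $\beta_n/\alpha_n$ has a limit in $[0,\infty]$. By Theorem 3.1 and Example 5.1, condition (C4) is then necessary and sufficient for the conclusion to hold for all admissible data. We make no necessity claim when the limit does not exist. Conditions on such ratios are familiar for Halpern-type schemes; see [20, Theorem 4.1] for the opposite regime.

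## 6. CONCLUSION

The strong convergence theorem of [4] holds once its omitted restrictions are supplied in the weak form $\alpha_n/\beta_n\to0$ and $0<\zeta_i<1$, and it does not require upper semicontinuity of $F_2$. The proof consists of the descent inequality (3.2), Minty's argument, and inequality (3.4). The last of these replaces both the usual boundedness step and the usual lemmas on real sequences.
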